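\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cn}{c_{\mathrm{n}}}
\newcommand{\cs}{c_{\mathrm{s}}}
\newcommand{\ph}{\phi_{\max}}
\newcommand{\umax}{u_{\max}}
\newcommand{\ubmax}{\bar u_{\max}}
\newcommand{\wmax}{w_{\max}}
\newcommand{\xmax}{x_{\max}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\sat}{sat}

\title{Sharp Contractivity Thresholds for Hopfield Networks\\ with Hebbian or Randomly Signed Plasticity}
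\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a Hopfield network with dynamic Hebbian and anti-Hebbian synapses forgets its initial condition. Centorrino, Bullo and Russo proved contractivity when the product $\cn\cs$ of the neural and synaptic decay rates exceeds $3dh\ph^2$ plus a term due to synaptic stimuli. Here $d$, $h$ and $\ph$ bound the in-degree, the plasticity coefficients and the activation. First, we replace this test by a weaker spectral condition. For Hebbian networks on any graph, the condition and its rate are optimal over the class of admissible activations and stimuli. Second, we give a test that exploits the signs of the coefficients and is checked along a single trajectory. It yields contraction in a metric equivalent to a norm. We then determine the thresholds for independent fair signs on loopless $d$-regular digraphs with $n$ neurons, when $d/\log n\to\infty$, there is no synaptic stimulus, and the activation has limits $0$ and $\ph$ and maximal slope one. With probability tending to one, the factor $3d$ can be replaced by $(1+\eps)d/2$ for all bounded stimuli at once, and by $(1+\eps)\sqrt{2d\log n}$ for any constant stimulus chosen independently of the signs. Both leading constants are sharp: below them, some stimulus of the respective kind produces two equilibria. The second bound extends to periodic stimuli of moderate period and oscillation.
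\end{abstract}

\section{Introduction}
A network that learns while it operates has two feedback loops: neurons drive one another through the synapses, and their activity rewrites those synapses. For such a network to respond reproducibly to a stimulus, the joint dynamics must lose the memory of its initial state. Contraction theory~\cite{LS} certifies this property, together with uniqueness of equilibria and entrainment to periodic stimuli.

For the Hopfield-Hebbian model, recalled in Section~\ref{sec:model}, the main theorem of Centorrino, Bullo and Russo~\cite{CBR} establishes contractivity under the condition
\begin{equation}\label{eq:old}
\cn\cs>3dh\ph^2+d\ubmax ,
\end{equation}
where $\ubmax$ bounds the synaptic stimuli. The test sees the graph only through its maximum in-degree and ignores the signs of the plasticity coefficients. It therefore allows coefficients of order $1/d$ only. We show that, for the randomly signed networks described below and a constant stimulus fixed in advance, the correct order is $1/\sqrt{d\log n}$, and we find the leading constant.

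\subsection{Related Literature}
For networks with fixed weights, precise contraction conditions are known in non-Euclidean norms~\cite{DPB}, for symmetric weights~\cite{CGDRB}, and in terms of matrix inequalities~\cite{GPKB}. It is classical that fixed random weights lose stability at a strength inversely proportional to the square root of the degree~\cite{SCS}.

Less is known for dynamic synapses. Symmetric models are studied by energy methods in~\cite{DH,GFB}, and linearly coupled anti-Hebbian networks by contraction in~\cite{KLSM}. Kozachkov and Slotine~\cite{KS} bound log norms of the evolving weight matrix, allow coefficients of both signs that form a negative semidefinite matrix, and treat the joint system under a separation of timescales. Gong, Chen and Ching~\cite{GCC} prove a pitchfork bifurcation for two anti-Hebbian neurons. Clark and Abbott~\cite{CA} develop a mean-field theory for random fixed weights with uniform plasticity. For the joint nonlinear system with general coefficients and timescales, \eqref{eq:old} is the best test known to us.

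Several of our tools are borrowed. Norm weights derived from a nonnegative comparison matrix are used in~\cite{CBR,DPB}. Writing the synapses as a fading average of past activity is standard~\cite{GFB,CA}, and the resulting bound on their norm is as in~\cite{KS}. Arranging a difference estimate so that the critical coefficient involves only one reference solution is the idea of the energy method for viscous flows~\cite{Serrin}. Removing one neuron to gain independence is the cavity method~\cite{MPV}.

\subsection{Contributions}
Our results are the following.
\begin{enumerate}
\item Under the hypotheses of~\cite{CBR}, we obtain contractivity in a norm from a spectral condition implied by~\eqref{eq:old}, with a rate that is never worse (Theorem~\ref{thm:spectral}). If all synapses are Hebbian, no better condition or rate holds for all admissible activations and stimuli.
\item We show that a bound on certain signed sums along \emph{one} bounded solution, together with a bound on an operator norm of the coefficient matrix, gives contraction between \emph{all} solutions in the invariant set of~\cite{CBR} (Theorem~\ref{thm:signed}). This test is also implied by~\eqref{eq:old}. Its conclusion is contraction in a metric, and Remark~\ref{rem:barrier} shows that a norm cannot replace the metric.
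\item We verify this test, with explicit constants, for bounded independent coefficients and deterministic periodic stimuli (Theorem~\ref{thm:random}). For fair signs on loopless $d$-regular digraphs with $d/\log n\to\infty$, no synaptic stimulus and a normalized activation, we obtain the sharp thresholds $d/2$ and $\sqrt{2d\log n}$ in place of $3d$ (Theorem~\ref{thm:sharp}). The first concerns stimuli that may depend on the signs. The second concerns constant or moderately oscillating periodic stimuli that do not. For fixed decay rates, the factor $4\sqrt{d\log n}$ suffices for any uniformly bounded stimulus independent of the signs, with high probability at each sufficiently late time (Corollary~\ref{cor:aperiodic}).
\end{enumerate}

\section{Mathematical Background}
We write $\circ$ for the entrywise product, $[v]$ for the diagonal matrix built from a vector $v$, $\one$ for the all-ones vector, and $\rho$ for the spectral radius. Absolute values of matrices and inequalities between them are entrywise. The symbol $\norm{\cdot}_q$ denotes the $\ell_q$ norm and the operator norm it induces. Logarithms are natural, and a \emph{fair sign} is uniform on $\{-1,1\}$.

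\subsection{Contraction Theory}
Consider a system $\dot z=f(z)+b(t)$, with $f$ of class $C^1$ and $b$ bounded and measurable, and a convex forward invariant set $\mathcal{C}$.

\begin{definition}
Let $\lambda>0$. The system is \emph{strongly infinitesimally contracting} on $\mathcal{C}$ with rate $\lambda$ if, for some norm, the log norm of the Jacobian of $f$ is at most $-\lambda$ on $\mathcal{C}$. It is \emph{metrically contracting} on $\mathcal{C}$ with rate $\lambda$ if there is a constant $C$ such that
\begin{equation}\label{eq:contr}
\norm{z(t)-\tilde z(t)}\le C\e^{-\lambda(t-t_0)}\norm{z(t_0)-\tilde z(t_0)},\qquad t\ge t_0,
\end{equation}
for all $t_0$ and all solutions with $z(t_0),\tilde z(t_0)\in\mathcal{C}$.
\end{definition}

The first property implies the second, with $C=1$ in the corresponding norm. The second is also called incremental exponential stability; see~\cite{Angeli} for incremental stability and its converse theorems. To explain our name for it, define the distance between two states at time $t_0$ as $\sup_{t\ge t_0}\e^{\lambda(t-t_0)}\norm{z(t)-\tilde z(t)}$. This metric lies between the norm distance and $C$ times that distance, and the flow contracts it at rate $\lambda$ without overshoot. It does not depend on $t_0$ when $b$ is constant.

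The log norm of a matrix $J$ for the weighted norm $\max_k|z_k|/\omega_k$ is
\begin{equation}\label{eq:lognorm}
\max_k\Bigl(J_{kk}+\sum_{l\ne k}|J_{kl}|\,\omega_l/\omega_k\Bigr).
\end{equation}

\subsection{Probabilistic and Topological Tools}
We use the following published results.
\begin{enumerate}[label=\textup{(F\arabic*)},leftmargin=1.3cm]
\item\label{F:mcd} (McDiarmid~\cite{McD}.) Let $S$ be a function of at most $d$ independent variables, and suppose that changing one variable changes $S$ by at most $c$. Then $\PP(S>\EE S+y)\le\exp(-2y^2/(dc^2))$ for $y>0$.
\item\label{F:bvh} (Bandeira and van Handel~\cite[Theorem~3.1, Corollary~3.2]{BvH}.) If the nonzero entries of $X\in\R^{n\times n}$ are independent fair signs in fixed positions, at most $d$ per row and per column, then $\EE\norm{X}_2\le3\sqrt d+12\sqrt{\log n}$.
\item\label{F:md} (Moderate deviations~\cite[Theorem~3.7.1]{DZ}.) Let $S_m$ be a sum of $m$ independent fair signs. Along any sequence with $y\to\infty$ and $y/\sqrt m\to0$, we have $\log\PP(S_m\ge y\sqrt m)=-(1+o(1))y^2/2$.
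\item\label{F:erg} (Maximal ergodic inequality~\cite{Krengel}.) If $Y_0,Y_1,\dots$ is a stationary nonnegative sequence, then $\PP(\sup_{\ell\ge1}\ell^{-1}\sum_{k<\ell}Y_k>y)\le\EE Y_0/y$ for $y>0$.
\item\label{F:browder} (Browder~\cite{Browder}; see also~\cite[Theorem~1.1]{SS}.) Let $I$ be a compact interval, $Y$ a compact cube, and $\Psi\colon I\times Y\to Y$ continuous. Then $\{(\xi,y):\Psi(\xi,y)=y\}$ contains a connected set whose projection is all of $I$.
\end{enumerate}

\section{Modeling}\label{sec:model}
\subsection{Hopfield-Hebbian Model}
There are $n$ neurons and a nonempty set $E$ of synapses, where $(i,j)\in E$ is a synapse from $j$ to $i$. Let $A$ be the $0/1$ matrix of $E$ and $d$ the maximum in-degree. The potentials $x\in\R^n$ and the weights $W$ obey
\begin{equation}\label{eq:model}
\begin{aligned}
\dot x&=-\cn x+W\Phi(x)+u(t),\\
\dot W&=[\Phi(x)]\,H\,[\Phi(x)]-\cs W+\bar U(t),
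\end{aligned}
\end{equation}
where $\Phi(x)_i=\phi(x_i)$ and $\cn,\cs>0$. The matrices $H$, $W$ and $\bar U$ vanish outside $E$, so~\eqref{eq:model} is the low dimensional formulation of~\cite{CBR}. On $E$ we have $0<|H_{ij}|\le h$. A synapse is \emph{Hebbian} if $H_{ij}>0$ and \emph{anti-Hebbian} if $H_{ij}<0$. We write $z=(x,W)$.

\subsection{Assumptions}
As in~\cite{CBR}, we assume throughout that
\begin{enumerate}[label=\textup{(A\arabic*)},leftmargin=1.3cm]
\item\label{A1} $\phi$ is $C^1$, with $0\le\phi\le\ph$ and $0\le\phi'\le1$, where $\ph>0$;
\item\label{A2} the stimuli are measurable, with $|u_i(t)|\le\umax$ and $|\bar U_{ij}(t)|\le\ubmax$.
\end{enumerate}
Stimuli are defined for all $t\in\R$; those given on a half-line can be extended. For some converse results we ask that the bounds in~\ref{A1} be tight:
\begin{enumerate}[label=\textup{(A\arabic*)},leftmargin=1.3cm,start=3]
\item\label{A3} $\inf\phi=0$, $\sup\phi=\ph$ and $\sup\phi'=1$.
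\end{enumerate}
An example is the sigmoid $\phi(x)=1/(1+\e^{-4x})$.

\section{Dynamical Properties of the Model}
We first express the weights through past activity. We then prove two deterministic tests, apply the second to random coefficients, and show that the resulting thresholds are sharp.

\subsection{Bounded Evolutions and Synaptic Fields}
Let $\wmax=(h\ph^2+\ubmax)/\cs$ and $\xmax=(\umax+d\ph\wmax)/\cn$. By variation of constants, the set
\[
\K=\{(x,W):\ \norm{x}_\infty\le\xmax,\ |W|\le\wmax A\}
\]
is forward invariant. The theorem of~\cite{CBR} states that~\eqref{eq:old} implies strong infinitesimal contractivity on $\K$, with rate the smaller root $\lambda_0$ of
\begin{equation}\label{eq:oldrate}
(\cn-d\wmax-\lambda)(\cs-\lambda)=2dh\ph^2 .
\end{equation}
We call a solution \emph{entire} if it is defined and bounded on $\R$.

\begin{lem}[Entire solutions]\label{lem:entire}
An entire solution exists. Every entire solution lies in $\K$ and satisfies, with $p=\Phi(x)$,
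\begin{equation}\label{eq:memory}
W(t)=\int_{-\infty}^t\e^{-\cs(t-s)}\bigl([p(s)]H[p(s)]+\bar U(s)\bigr)\,ds .
\end{equation}
\end{lem}
\begin{proof}
The images of $\K$ under the flow from time $-k$ to time $0$, for $k=1,2,\dots$, are nested nonempty compact sets. The solution through a common point stays in $\K$ at all times. For any entire solution, apply variation of constants from time $t_0$ and let $t_0\to-\infty$. This gives~\eqref{eq:memory}, hence $|W|\le\wmax A$. The same argument for $x$ gives $\norm{x}_\infty\le\xmax$.
\end{proof}

In particular, all equilibria lie in $\K$, so two equilibria rule out metric contractivity on $\K$. Our analysis rests on the following quantity.

\begin{definition}
The \emph{field} of a solution is $k(t,s)=H\bigl(\Phi(x(t))\circ\Phi(x(s))\bigr)\in\R^n$, for $s\le t$.
\end{definition}

Since $[p(s)]H[p(s)]p(t)=p(s)\circ k(t,s)$, the number $k_i(t,s)$ is the gain with which the past activity of neuron $i$ returns to it through its incoming synapses. Hebbian and anti-Hebbian terms can cancel in this gain.

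\subsection{Showing Contractivity: the Spectral Test}
Let $U$ be any constant matrix supported on $E$ with $|\bar U(t)|\le U$ for all $t$. For $\lambda<\cs$, define
\[
\Omega=\frac{\ph^2|H|+U}{\cs},\qquad
M_\lambda=\Omega+\frac{\ph^2}{\cs-\lambda}\bigl(|H|+[\,|H|\one\,]\bigr).
\]
The set $\mathcal{C}_\Omega=\{(x,W):|W|\le\Omega\}$ is convex and forward invariant. The function $\lambda+\rho(M_\lambda)$ is continuous and strictly increasing. It maps $(-\infty,\cs)$ onto $\R$, because $[\,|H|\one\,]$ has a positive diagonal entry. Let $\lambda_*$ be the unique solution of $\lambda+\rho(M_\lambda)=\cn$. Then $\lambda_*>0$ if and only if
\begin{equation}\label{eq:spectral}
\cn\cs>\rho\Bigl(\ph^2\bigl(2|H|+[\,|H|\one\,]\bigr)+U\Bigr).
\end{equation}

\begin{thm}[Spectral test]\label{thm:spectral}
Consider~\eqref{eq:model} under~\ref{A1} and~\ref{A2}.
\begin{enumerate}
\item If~\eqref{eq:spectral} holds, the model is strongly infinitesimally contracting on $\mathcal{C}_\Omega$ with every rate $\lambda\in(0,\lambda_*)$, in a weighted $\ell_\infty$ norm.
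\item Let $H\ge0$ and $\lambda>\lambda_*$. For some activation satisfying~\ref{A1}, some constant $u$, and $\bar U=U$, there is an equilibrium in $\mathcal{C}_\Omega$ whose Jacobian has an eigenvalue with real part greater than $-\lambda$. In particular, if the inequality in~\eqref{eq:spectral} is strictly reversed, this equilibrium can be taken unstable.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Since $\rho(M_\lambda)<\cn-\lambda$, the Neumann series shows that $v=((\cn-\lambda)I-M_\lambda)^{-1}\one$ is positive. It satisfies $M_\lambda v\le(\cn-\lambda)v$. Give the coordinate $x_i$ the weight $v_i$, and give $W_{ij}$ the weight
\begin{equation}\label{eq:weights}
\omega_{ij}=\ph|H_{ij}|(v_i+v_j)/(\cs-\lambda).
\end{equation}
In~\eqref{eq:lognorm}, the row of $W_{ij}$ contributes at most $-\cs+\ph|H_{ij}|(v_i+v_j)/\omega_{ij}=-\lambda$. The row of $x_i$ contributes at most
\[
-\cn+\frac1{v_i}\sum_j\bigl(\Omega_{ij}v_j+\ph\omega_{ij}\bigr)=-\cn+\frac{(M_\lambda v)_i}{v_i}\le-\lambda .
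\]

(ii) For $\theta\in(0,1)$, the activation
\begin{equation}\label{eq:phitheta}
\phi_\theta(x)=\theta\ph+a\tanh(x/a),\qquad a=\min\{\theta,1-\theta\}\ph,
\end{equation}
satisfies~\ref{A1}. Put $W_\theta=(\theta^2\ph^2H+U)/\cs$ and $u=-\theta\ph W_\theta\one$. Then $(0,W_\theta)\in\mathcal{C}_\Omega$ is an equilibrium, with Jacobian
\[
J_\theta(v,\omega)=\Bigl(-\cn v+W_\theta v+\theta\ph\,\omega\one,\ \bigl(\theta\ph H_{ij}(v_i+v_j)-\cs\omega_{ij}\bigr)_{(i,j)\in E}\Bigr).
\]
Let $v\ne0$ be a Perron eigenvector of $M_{\lambda_*}$, and define $\omega$ by~\eqref{eq:weights} at $\lambda_*$. Substitution shows that the limit $J_1$ of $J_\theta$ as $\theta\to1$ satisfies $J_1(v,\omega)=-\lambda_*(v,\omega)$. By continuity of eigenvalues, any $\theta$ close enough to $1$ has the required property.
\end{proof}

\begin{rem}
The choice $U=\cs\wmax A-\ph^2|H|$ gives $\mathcal{C}_\Omega\supset\K$. Under~\eqref{eq:old}, equation~\eqref{eq:oldrate} then gives $M_{\lambda_0}\one\le(\cn-\lambda_0)\one$. Hence $\lambda_*\ge\lambda_0$, and the proof with $v=\one$ attains $\lambda_0$. On an acyclic graph $M_\lambda$ is triangular after relabeling, and~\eqref{eq:spectral} becomes $\cn\cs>\ph^2\norm{H}_\infty$, whatever the size of the synaptic stimuli.
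\end{rem}

\begin{rem}\label{rem:barrier}
Contractivity in a norm on $\K$ cannot go below order $d$. Suppose that all in-degrees equal $d$ and that $\cn\cs<dh\ph^2$. With the activation~\eqref{eq:phitheta} and $\theta\to0$, the Jacobian at $(0,\wmax A)\in\K$ tends to the block diagonal matrix with blocks $-\cn I+\wmax A$ and $-\cs I$. This matrix has the eigenvalue $d\wmax-\cn>0$. For small $\theta$, every log norm of the Jacobian is therefore positive at that point, whatever the signs in $H$.
\end{rem}

\subsection{Showing Contractivity: the Signed Test}
Fix $q\in[1,\infty]$ and write $\norm{\cdot}=\norm{\cdot}_q$. Set
\[
\eta=\ph^2\norm{H},\qquad\nu=\sup_t\norm{\bar U(t)},\qquad B=\ph^2\norm{H}_\infty+\eta .
\]
For $\lambda<\cs$ we measure states with the norm
\[
\norm{(x,W)}_{(\lambda)}=\norm{x}+\frac{\norm{W}_*}{\cs-\lambda},\qquad
\norm{W}_*=\max_{a\in[0,\ph]^n}\norm{Wa}.
\]

\begin{thm}[One trajectory suffices]\label{thm:signed}
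Consider~\eqref{eq:model} under~\ref{A1} and~\ref{A2}. Suppose that the field of some entire solution $\hat z$ satisfies $\norm{\hat k(t,s)}_\infty\le\kappa$ for all $s\le t$, and that
\begin{equation}\label{eq:signed}
\cn\cs>\kappa+2\eta+\nu .
\end{equation}
Let $\lambda\in(0,\cs)$ satisfy
\begin{equation}\label{eq:rate}
\frac{\eta+\nu}{\cs}+\frac{\kappa+\eta}{\cs-\lambda}\le\cn-\lambda .
\end{equation}
Every positive $\lambda\le(\cn\cs-\kappa-2\eta-\nu)/(\cn+\cs)$ does so. Then:
\begin{enumerate}
\item every solution, from any initial state, converges to $\hat z$ at rate $\lambda$, and
\[
\norm{x(t)-\hat x(t)}\le\e^{-\lambda(t-t_0)}\norm{z(t_0)-\hat z(t_0)}_{(\lambda)},\qquad t\ge t_0;
\]
\item the model is metrically contracting on $\K$ with rate $\lambda$. If $D$ is the diameter of $\K$ in $\norm{\cdot}_{(\lambda)}$, then~\eqref{eq:contr} holds in that norm with
\begin{equation}\label{eq:C}
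C=1+\Bigl(1+\frac{B}{(\cs-\lambda)^2}\Bigr)\exp\Bigl(\frac{2\max_{\K}\norm{W}}{\cs}+\frac{2\ph\norm{H}D}{\lambda(\cs-\lambda)}\Bigr).
\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}
Put $\alpha=(\eta+\nu)/\cs$. At $\lambda=(\cn\cs-\kappa-2\eta-\nu)/(\cn+\cs)<\cs$ we have
\[
(\cn-\alpha-\lambda)(\cs-\lambda)-(\kappa+\eta)=\lambda(\alpha+\lambda)\ge0 .
\]
So~\eqref{eq:rate} holds at this value, and by monotonicity at all smaller ones. After shifting time, we may take $t_0=0$.

\emph{Step 1: a comparison estimate.} Let $z,\tilde z$ be two solutions on $[0,\infty)$. Suppose that, for some $\gamma\ge0$, the field of $\tilde z$ satisfies
\begin{equation}\label{eq:gamma}
\norm{\tilde k(t,s)}_\infty\le\kappa+\gamma\e^{-\lambda s},\qquad0\le s\le t .
\end{equation}
Nothing is assumed about the field of $z$. Write $p=\Phi(x)$ and $\tilde p=\Phi(\tilde x)$, and let $\delta$ denote differences, so that $\delta x=x-\tilde x$. Put $y=\norm{\delta x}$. By~\ref{A1}, $\norm{\delta p}\le y$.

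Extend $p$ to negative times by $\Phi(\hat x)$, and let $V(t)$ be the right-hand side of~\eqref{eq:memory} for this extension. Then $V(0)=\hat W(0)$, and hence
\[
W(t)=V(t)+\e^{-\cs t}\bigl(W(0)-\hat W(0)\bigr).
\]
Since $\norm{[p]H[p]}\le\eta$, we have $\norm{V(t)}\le\alpha$. Moreover,
\begin{equation}\label{eq:dW}
\delta W(t)=\e^{-\cs t}\delta W(0)+\int_0^t\e^{-\cs(t-s)}\bigl([\delta p(s)]H[\tilde p(s)]+[p(s)]H[\delta p(s)]\bigr)\,ds .
\end{equation}
Insert both formulas into $Wp-\tilde W\tilde p=W\,\delta p+\delta W\,\tilde p$. With $\Theta=\tilde W(0)-\hat W(0)$, we obtain
\begin{align*}
(Wp-\tilde W\tilde p)(t)={}&V(t)\,\delta p(t)+\e^{-\cs t}\bigl(\Theta\,\delta p(t)+\delta W(0)\,p(t)\bigr)\\
&+\int_0^t\e^{-\cs(t-s)}\bigl(\tilde k(t,s)\circ\delta p(s)+[p(s)]H[\tilde p(t)]\,\delta p(s)\bigr)\,ds .
\end{align*}
Only the field of $\tilde z$ occurs in this identity. Define $\zeta\ge0$ by
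\[
\dot\zeta=-\cs\zeta+(\kappa+\eta+\gamma\e^{-\lambda t})\,y,\qquad\zeta(0)=\norm{\delta W(0)}_* .
\]
The function $y$ is locally Lipschitz, and the identity gives, almost everywhere,
\[
\dot y\le\bigl(-\cn+\alpha+\norm{\Theta}\e^{-\cs t}\bigr)y+\zeta .
\]
By~\eqref{eq:rate}, the function $\Lambda=y+\zeta/(\cs-\lambda)$ therefore satisfies
\[
\dot\Lambda\le\Bigl(-\lambda+\norm{\Theta}\e^{-\cs t}+\frac{\gamma\e^{-\lambda t}}{\cs-\lambda}\Bigr)\Lambda .
\]
Integrating,
\begin{equation}\label{eq:ybound}
y(t)\le\Gamma\e^{-\lambda t}\norm{\delta z(0)}_{(\lambda)},\qquad
\Gamma=\exp\Bigl(\frac{\norm{\Theta}}{\cs}+\frac{\gamma}{\lambda(\cs-\lambda)}\Bigr).
\end{equation}
The matrix in parentheses in~\eqref{eq:dW} has $\norm{\cdot}_*$ norm at most $By(s)$. Inserting~\eqref{eq:ybound} into~\eqref{eq:dW} and using $\lambda<\cs$ gives
\begin{equation}\label{eq:zbound}
\norm{\delta z(t)}_{(\lambda)}\le\Bigl(1+\Gamma+\frac{B\Gamma}{(\cs-\lambda)^2}\Bigr)\e^{-\lambda t}\norm{\delta z(0)}_{(\lambda)} .
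\end{equation}

\emph{Step 2: attraction.} Take $\tilde z=\hat z$. Then $\Theta=0$ and we may take $\gamma=0$, so $\Gamma=1$. Now~\eqref{eq:ybound} and~\eqref{eq:zbound} prove (i).

\emph{Step 3: contraction.} Let $\tilde z(0)\in\K$. By (i) and Lemma~\ref{lem:entire}, $\norm{\tilde x(t)-\hat x(t)}\le D\e^{-\lambda t}$. Since $\norm{\cdot}_\infty\le\norm{\cdot}$ on vectors,
\[
\norm{\tilde k(t,s)-\hat k(t,s)}_\infty\le\ph\norm{H}D\bigl(\e^{-\lambda t}+\e^{-\lambda s}\bigr).
\]
Thus~\eqref{eq:gamma} holds with $\gamma=2\ph\norm{H}D$. Also $\norm{\Theta}\le2\max_\K\norm{W}$. Now~\eqref{eq:zbound} proves (ii).
\end{proof}

The simplest bound on the field separates the two kinds of synapses. Define
\[
r^\pm=\max_i\sum_j\max\{\pm H_{ij},0\}.
\]

\begin{cor}[A test for all neural stimuli]\label{cor:all}
If, for some $q\in[1,\infty]$,
\begin{equation}\label{eq:all}
\cn\cs>\ph^2\bigl(\max\{r^+,r^-\}+2\norm{H}_q\bigr)+\sup_t\norm{\bar U(t)}_q ,
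\end{equation}
then the model is metrically contracting on $\K$ for every bounded $u$.
\end{cor}
\begin{proof}
Every field satisfies $-\ph^2r^-\le k_i\le\ph^2r^+$. Apply Lemma~\ref{lem:entire} and Theorem~\ref{thm:signed} with $\kappa=\ph^2\max\{r^+,r^-\}$.
\end{proof}

For $q=\infty$, condition~\eqref{eq:old} implies~\eqref{eq:all}, and $\lambda_0$ satisfies~\eqref{eq:rate}. From now on $q=2$.

\subsection{Showing Contractivity: Random Coefficients}
We now bound the field of one solution when $H$ is random. The difficulty is that the solution depends on $H$, and that its stability is not yet known. We therefore clip the field, which makes the problem stable by construction, and then prove that the clipping is never active.

For stimuli $u,\bar U$ with a common period $T$, define
\[
L=\max_i\sup_{s,t}|u_i(t)-u_i(s)|+2\ph\Bigl(\cn+\frac{d\ubmax}{\cs}\Bigr),\qquad
N=1+\Bigl\lfloor\frac{TL}{\ph}\Bigr\rfloor .
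\]
Constant stimuli of any size have $N=1$, since $T$ can be taken arbitrarily small.

\begin{thm}[Random coefficients]\label{thm:random}
Let~\ref{A1} and~\ref{A2} hold, and let the graph and the $T$-periodic stimuli be deterministic. Let the coefficients $H_{ij}\in[-h,h]$, $(i,j)\in E$, be independent, or independent apart from the symmetry $H=H^{\mathsf T}$. For $\eps,\beta\in(0,1)$, set
\[
\kappa=\ph^2\norm{\EE H}_\infty+h\ph^2\sqrt d\,\Bigl(\sqrt{2\log(nN^2/\beta)}+4+\frac2\eps\Bigr).
\]
Outside an event of probability at most $\beta$, the inequality
\begin{equation}\label{eq:adm}
\kappa+2\ph^2\norm{H}_2+\sup_t\norm{\bar U(t)}_2\le(1-\eps)\cn\cs
\end{equation}
implies that there is a $T$-periodic solution whose field is bounded by $\kappa$ in $\ell_\infty$. The conclusions of Theorem~\ref{thm:signed} then hold with $\lambda=\eps\cn\cs/(\cn+\cs)$.
\end{thm}
\begin{proof}
\emph{Step 1: the clipped problem.} Call a matrix $Q$ \emph{admissible} if~\eqref{eq:adm} holds with $Q$ in place of $H$ and the same $\kappa$. Let $\sat$ clip each coordinate to $[-\kappa,\kappa]$. Consider the Banach space of continuous $T$-periodic functions $x\colon\R\to\R^n$, with norm $\norm{x}_T=\sup_t\norm{x(t)}_2$. With $p=\Phi(x)$, define
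\begin{align*}
f_Q(x)(t)&=\int_{-\infty}^t\e^{-\cs(t-s)}\Bigl(p(s)\circ\sat\bigl(Q(p(t)\circ p(s))\bigr)+\bar U(s)p(t)\Bigr)ds,\\
F_Q(x)(t)&=\int_{-\infty}^t\e^{-\cn(t-s)}\bigl(u(s)+f_Q(x)(s)\bigr)\,ds .
\end{align*}
The map $F_Q$ preserves this space. Since $\sat$ is nonexpansive and its coordinates are bounded by $\kappa$, the Lipschitz constant of $F_Q$ is at most $(\kappa+2\ph^2\norm{Q}_2+\nu)/(\cn\cs)$. For admissible $Q$ this is at most $1-\eps$, so $F_Q$ has a unique fixed point $x^Q$.

Admissibility also gives $\kappa\le\cn\cs$, so each coordinate of $f=f_Q(x^Q)$ is bounded by $\ph(\cn+d\ubmax/\cs)$. We have $\dot x^Q_j=u_j+f_j-\cn x^Q_j$ almost everywhere, and $\cn x_j^Q$ is a weighted average of past values of $u_j+f_j$. Hence each $x^Q_j$ is $L$-Lipschitz in time.

\emph{Step 2: removing one neuron.} Let $H^i$ be $H$ with row $i$ and column $i$ set to zero. Put $x^i=x^{H^i}$ if $H^i$ is admissible and $x^i=0$ otherwise, and let $p^i=\Phi(x^i)$. Then $p^i$ is a function of $H^i$, so it is independent of row $i$ of $H$.

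Suppose that $H$ is admissible. So is $H^i$, because $\norm{H^i}_2\le\norm{H}_2$. For $a\in[0,\ph^2]^n$, coordinate $i$ of $\sat(Ha)-\sat(H^ia)$ is bounded by $\kappa$, and coordinate $j\ne i$ is bounded by $\ph^2|H_{ji}|$. The Euclidean norm of this vector is thus at most $\kappa+\ph^2\norm{H}_2\le\cn\cs$. It follows that $\norm{F_H(x)-F_{H^i}(x)}_T\le\ph$ for every $x$, and so $\norm{x^H-x^i}_T\le\ph/\eps$. With $p^H=\Phi(x^H)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cavity}
\Bigl|\sum_jH_{ij}\bigl(p^H_j(t)p^H_j(s)-p^i_j(t)p^i_j(s)\bigr)\Bigr|\le\frac{2}{\eps}\,h\ph^2\sqrt d
\qquad\text{for all }s,t .
\end{equation}

\emph{Step 3: concentration.} In this step we do not assume that $H$ is admissible. Fix $i$, condition on $H^i$, and put
\[
Z_i(t,s)=\sum_j(H_{ij}-\EE H_{ij})\,p^i_j(t)\,p^i_j(s).
\]
Divide $[0,T]^2$ into $N^2$ squares of side $T/N\le\ph/L$. Let $I\times I'$ be one of them, with corner $(t_0,s_0)$, and let $S$ be the supremum of $|Z_i|$ on it. Each summand of $Z_i$ is a product of Lipschitz functions of one variable, so
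\[
S\le|Z_i(t_0,s_0)|+\int_I|\partial_tZ_i(t,s_0)|\,dt+\int_{I'}|\partial_sZ_i(t_0,s)|\,ds+\iint_{I\times I'}|\partial_t\partial_sZ_i|\,dt\,ds .
\]
For any fixed vector $a$, independence gives $\EE|\sum_j(H_{ij}-\EE H_{ij})a_j|\le h\sqrt d\,\norm{a}_\infty$. Since $|p^i_j|\le\ph$ and $|\dot p^i_j|\le L$, each of the four terms has expectation at most $h\ph^2\sqrt d$. Changing one $H_{ij}$ changes $S$ by at most $2h\ph^2$. By~\ref{F:mcd},
\begin{equation}\label{eq:conc}
S\le h\ph^2\sqrt d\,\Bigl(4+\sqrt{2\log(nN^2/\beta)}\Bigr)
\end{equation}
except with probability $\beta/(nN^2)$. By a union bound, \eqref{eq:conc} holds for all $i$ and all squares outside an event of probability at most $\beta$.

\emph{Step 4: the clipping is inactive.} Outside that event, let $H$ be admissible. Periodicity, \eqref{eq:cavity} and~\eqref{eq:conc} give $\norm{H(p^H(t)\circ p^H(s))}_\infty\le\kappa$ for all $s,t$. Define $\hat W$ by~\eqref{eq:memory} with $p=p^H$. Then $f_H(x^H)=\hat Wp^H$, so $(x^H,\hat W)$ is a $T$-periodic solution of~\eqref{eq:model} with field bounded by $\kappa$. Theorem~\ref{thm:signed} applies with the stated rate.
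\end{proof}

\subsection{Sharpness of the Thresholds}
The converse results come from a single neuron whose field exceeds $\cn\cs$. The next lemma turns such a neuron into two equilibria of the whole network, without any stability assumption on the other neurons. For $x\in\R^n$, write $k(x)=H(\Phi(x)\circ\Phi(x))$.

\begin{lem}[Two equilibria]\label{lem:two}
Let $n\ge2$ and $\bar U=0$. Let $\xi^-<\xi^+$, put $\sigma=(\phi(\xi^+)-\phi(\xi^-))/(\xi^+-\xi^-)$, and let $g$ satisfy $\sigma g>\cn\cs$. Define
\[
\Delta=\frac{(\sigma g-\cn\cs)(\xi^+-\xi^-)}2,\qquad
u^*=\frac{\cn(\xi^++\xi^-)}2-\frac{g\,(\phi(\xi^+)+\phi(\xi^-))}{2\cs}.
\]
Let $u$ be constant with $u_i=u^*$. There are points $y^-,y^+\in\R^n$, whose choice does not depend on row $i$ of $H$, such that:
\begin{enumerate}
\item $|y_j^\pm-u_j/\cn|\le dh\ph^3/(\cn\cs)$ for all $j\ne i$;
\item if $|k_i(y^\pm)-g|<\Delta/\ph$ for both signs, then~\eqref{eq:model} has at least two equilibria.
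\end{enumerate}
\end{lem}
\begin{proof}
Eliminating $W$ shows that equilibria correspond to fixed points of
\[
\Psi(x)=\frac u{\cn}+\frac{\Phi(x)\circ k(x)}{\cn\cs}.
\]
Choose $R$ larger than $|\xi^\pm|$ and than $\norm{u}_\infty/\cn+dh\ph^3/(\cn\cs)$. Then $\Psi$ takes values in $(-R,R)^n$. Apply~\ref{F:browder} to $(\Psi_j)_{j\ne i}$, with the parameter $x_i$ ranging first over $[-R,\xi^-]$ and then over $[\xi^+,R]$. We obtain disjoint connected sets $\mathcal{S}^-$ and $\mathcal{S}^+$ that project onto these intervals and on which $x_j=\Psi_j(x)$ for all $j\ne i$. Pick $y^\pm\in\mathcal{S}^\pm$ with $y_i^\pm=\xi^\pm$. The construction does not involve row $i$, and (i) holds.

The definitions of $u^*$ and $\Delta$ give
\[
\cn\cs\bigl(\Psi_i(y^\pm)-\xi^\pm\bigr)=\pm\Delta+\phi(\xi^\pm)\bigl(k_i(y^\pm)-g\bigr).
\]
Under the hypothesis of (ii), $\Psi_i(x)-x_i$ is therefore negative at $y^-$ and positive at $y^+$. It is positive when $x_i=-R$ and negative when $x_i=R$. So it vanishes somewhere on each of $\mathcal{S}^-$ and $\mathcal{S}^+$.
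\end{proof}

\begin{cor}[A necessary condition]\label{cor:nec}
Let~\ref{A1} and~\ref{A3} hold, let $\bar U=0$, and let the graph have no self-loops. If $\cn\cs<\ph^2r^+$, then some constant stimulus produces at least two equilibria.
\end{cor}
\begin{proof}
Let row $i$ attain $r^+$ and put $g=\ph^2r^+$. Since $\sup\phi'=1$, we can choose $\xi^\pm$ with $\sigma g>\cn\cs$. Set $u_i=u^*$. For $j\ne i$, set $u_j=u^\circ$ if $H_{ij}>0$ and $u_j=-u^\circ$ otherwise. By Lemma~\ref{lem:two}(i) and~\ref{A3}, $k_i(y^\pm)\to g$ as $u^\circ\to\infty$. Now apply Lemma~\ref{lem:two}(ii).
\end{proof}

We can now state the main result. A \emph{randomly signed network} is a sequence of models~\eqref{eq:model}, indexed by $n\to\infty$, with the following properties. The graph is deterministic, has no self-loops, and has all in-degrees and out-degrees equal to $d$, where $d/\log n\to\infty$. The numbers $H_{ij}/h$, $(i,j)\in E$, are independent fair signs, and $\bar U=0$. The activation is fixed and satisfies~\ref{A1} and~\ref{A3}. The parameters $\cn,\cs,h$ and the stimulus may depend on $n$.

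\begin{thm}[Sharp thresholds]\label{thm:sharp}
Consider a randomly signed network and fix $\eps\in(0,1)$. Each conclusion below holds with probability tending to one.
\begin{enumerate}
\item If $\cn\cs\ge(1+\eps)h\ph^2\,d/2$, the model is metrically contracting on $\K$ for all bounded stimuli simultaneously.
\item If $\cn\cs\le(1-\eps)h\ph^2\,d/2$, some constant stimulus, depending on $H$, produces at least two equilibria.
\item If $\cn\cs\ge(1+\eps)h\ph^2\sqrt{2d\log n}$, and $u$ is any deterministic stimulus that is constant, or periodic with $N=n^{o(1)}$, the model is metrically contracting on $\K$.
\item If $\cn\cs\le(1-\eps)h\ph^2\sqrt{2d\log n}$, a suitable deterministic constant stimulus produces at least two equilibria.
\end{enumerate}
In \textup{(i)} and \textup{(iii)} the rate is at least $\eps\cn\cs/(4\cn+4\cs)$.
\end{thm}
\begin{proof}
Put $\tau=\sqrt{2d\log n}$, so that $\tau=o(d)$. By~\ref{F:bvh} and Markov's inequality, the event
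\[
\mathcal{E}=\bigl\{\norm{H}_2\le h\sqrt d\,(\log n)^{1/4}\bigr\}
\]
has probability tending to one. On it, $\norm{H}_2=o(h\tau)$. By~\ref{F:mcd} and a union bound over the rows, $|r^\pm-hd/2|\le h\tau$ with probability tending to one.

Note that $1/(1+\eps)\le1-\eps/2$. Part (i) and its rate now follow from Corollary~\ref{cor:all} and Theorem~\ref{thm:signed}, and (ii) follows from Corollary~\ref{cor:nec}. For (iii), apply Theorem~\ref{thm:random} with $\eps/4$ in place of $\eps$ and with $\beta=1/\log n$. Then $\kappa=(1+o(1))h\ph^2\tau$, so~\eqref{eq:adm} holds on $\mathcal{E}$ for large $n$.

It remains to prove (iv). We saturate most neurons and look among the others for one with an unusually large field.

\emph{Step 1: the stimulus.} Put $\theta=1-\eps/2$. Include each neuron in a set $P_0$ independently with probability $\eps/4$. Let $P$ consist of those members of $P_0$ that have at most $\eps d/2$ in-neighbors in $P_0$. There are no self-loops, so Markov's inequality gives $\EE|P|\ge\eps n/8$. Fix a deterministic $P_0$ for which $|P|\ge\eps n/8$.

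By~\ref{A3}, we can choose $\xi^\pm$, independent of $n$, with $\sigma\theta\ge1-3\eps/4$. In Lemma~\ref{lem:two}, take $g=\theta h\ph^2\tau$. Then $\sigma g-\cn\cs\ge\eps h\ph^2\tau/4$, and hence
\[
\Delta/\ph\ge3b\,h\ph^2\tau,\qquad\text{where }b=\frac{\eps(\xi^+-\xi^-)}{24\ph}.
\]
Set $u_j=u^*$ for $j\in P_0$. For $j\notin P_0$, set $u_j=u^\circ$, with $u^\circ$ so large that
\begin{equation}\label{eq:saturate}
\ph^2-\phi\Bigl(\frac{u^\circ}{\cn}-\frac{dh\ph^3}{\cn\cs}\Bigr)^2\le\frac{\ph^2}d .
\end{equation}
This stimulus does not depend on the signs.

\emph{Step 2: a neuron with a large field.} For $i\in P$, let $S_i=\sum_{j\notin P_0}H_{ij}/h$. This is a sum of $d_i\in[\theta d,d]$ independent fair signs. Since $d/\log n\to\infty$, \ref{F:md} gives $\PP(S_i\ge a\tau)=n^{-a^2d/d_i+o(1)}$ for each fixed $a>0$, uniformly in $i$. Using this at $a=\theta$ and at $a=\theta+b$, we get
\[
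\PP\bigl(\theta\tau\le S_i<(\theta+b)\tau\bigr)=n^{-\theta^2d/d_i+o(1)}\ge n^{-\theta+o(1)} .
\]
These events are independent, there are at least $\eps n/8$ of them, and $\theta<1$. So at least one occurs with probability tending to one. Let $i$ be the first index for which it does.

\emph{Step 3: the remaining synapses.} Condition on all $H_{lj}$ with $j\notin P_0$, which determines $i$. Condition further on all rows other than $i$, which determines the points $y^\pm$ of Lemma~\ref{lem:two}. The signs of the synapses $(i,j)$ with $j\in P_0$ are still independent and fair. By Chebyshev's inequality,
\[
\Bigl|\sum_{j\in P_0}H_{ij}\phi(y_j^\pm)^2\Bigr|<b\,h\ph^2\tau
\]
holds for both points, except with probability at most $2d/(b\tau)^2=1/(b^2\log n)$. By~\eqref{eq:saturate} and Lemma~\ref{lem:two}(i), the corresponding sum over $j\notin P_0$ differs from $h\ph^2S_i$ by at most $h\ph^2$. For large $n$ we conclude that
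\[
|k_i(y^\pm)-g|<h\ph^2(2b\tau+1)\le\Delta/\ph .
\]
Lemma~\ref{lem:two}(ii) yields two equilibria.
\end{proof}

\begin{rem}
Parts (i) and (iii) do not use~\ref{A3}. Part (iv) shows that no smaller leading constant in (iii) works for every deterministic constant stimulus. It does not say that every stimulus gives several equilibria, and the amplitude of the stimulus it constructs may grow with $n$.
\end{rem}

\subsection{Aperiodic Stimuli}
With a larger constant, the order $\sqrt{d\log n}$ requires neither periodicity nor regularity of the stimulus. Here $\norm{z}_2$ is the Euclidean norm of the vector of all potentials and weights.

\begin{cor}[Arbitrary bounded stimuli]\label{cor:aperiodic}
Consider a randomly signed network in which $\cn$, $\cs$ and $\umax$ do not depend on $n$. Assume $\cn\cs\ge4h\ph^2\sqrt{d\log n}$ and put $\lambda=\cn\cs/(20\cn+20\cs)$. For each deterministic stimulus satisfying~\ref{A2} and each $t\ge n^2$, the statement
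\begin{equation}\label{eq:aper}
\norm{z(t)-\tilde z(t)}_2\le\e^{-\lambda t/2}\norm{z(0)-\tilde z(0)}_2\quad\text{for all }z(0),\tilde z(0)\in\K
\end{equation}
has probability $1-o(1)$, uniformly in the stimulus and in $t$. If instead $u$ is a stationary process that satisfies~\ref{A2} and is independent of $H$, then with probability $1-o(1)$ the statement holds for all $t\ge n^2$ simultaneously.
\end{cor}
\begin{proof}
Let $T=n^2$, and let $\mathcal{E}$ be as in the preceding proof. Restrict $u$ to the window $[kT,(k+1)T)$ and extend it periodically. Apply Theorem~\ref{thm:random} to this extension with $\eps=1/20$ and $\beta=n^{-2}$. Since $N=O(n^2)$, we have $\kappa\le(\sqrt{14}+o(1))h\ph^2\sqrt{d\log n}$. As $\sqrt{14}<4\cdot19/20$, condition~\eqref{eq:adm} holds on $\mathcal{E}$ for large $n$.

We have $h=O((d\log n)^{-1/2})$. Hence $\norm{H}_\infty$, $\xmax$ and $\max_\K\norm{W}_2\le d\wmax$ are $O(\sqrt d)$, and $D=O(\sqrt{nd})=O(n)$. On $\mathcal{E}$ we also have $\norm{H}_2=O(1)$. So there is a constant $C_1$, independent of $n$ and $u$, with two properties on $\mathcal{E}$. First, the constant~\eqref{eq:C} is at most $\e^{C_1n}$. Second, the Lipschitz constant of the vector field on $\K$ in $\norm{\cdot}_{(\lambda)}$, which is $O(1+B+\max_\K\norm{W}_2)$, is at most $C_1n-\lambda$.

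Let $Y_k$ be the indicator of the event that $\mathcal{E}$ holds and
\[
\norm{\delta z(t)}_{(\lambda)}\le\e^{C_1n-\lambda(t-kT)}\norm{\delta z(kT)}_{(\lambda)}
\]
fails for some $t\in[kT,(k+1)T]$ and some pair of solutions that lie in $\K$ at time $kT$. By Theorem~\ref{thm:random}, $\EE Y_k\le n^{-2}$. When $Y_k=1$, Gr\"onwall's inequality gives the same estimate with an extra factor $\e^{C_1nT}$.

Let $t\ge T$ and $\ell=\lceil t/T\rceil\le2t/T$. By Markov's inequality, $\sum_{k<\ell}Y_k\le\ell n^{-3/2}$ except with probability $n^{-1/2}$. When this bound and $\mathcal{E}$ both hold, multiplying the estimates over the windows gives
\[
\norm{\delta z(t)}_{(\lambda)}\le\exp\bigl(-\lambda t+2C_1t(n^{-1}+n^{-1/2})\bigr)\norm{\delta z(0)}_{(\lambda)} .
\]
The norms $\norm{\cdot}_{(\lambda)}$ and $\norm{\cdot}_2$ agree up to factors polynomial in $n$, and $t\ge n^2$. Thus~\eqref{eq:aper} follows for large $n$. If $u$ is stationary and independent of $H$, then $(Y_k)$ is stationary, and conditioning on $u$ gives $\EE Y_0\le n^{-2}$. In that case~\ref{F:erg} gives the bound on $\sum_{k<\ell}Y_k$ for all $\ell$ at once.
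\end{proof}

\section{Numerical Examples}
The following values come from the formulas above and involve no simulation.

The six-neuron acyclic circuit of~\cite{CBR} has $d=2$, $h=\ph=1$ and $\ubmax=1.5$. Condition~\eqref{eq:old} requires $\cn\cs>9$, whereas $\cn\cs>2$ suffices for~\eqref{eq:spectral}. For the values $\cn=3.6$ and $\cs=3.2$ used there, $\lambda_0\approx0.54$. In contrast, $\lambda_*$ is at least the smaller root of $(3.6-\lambda)(3.2-\lambda)=2$, which exceeds $1.97$.

For an explicit large recurrent network, let $n$ be an odd prime, $\bar U=0$, and $H_{ij}=h\chi(i-j)$, where $\chi$ is the Legendre symbol modulo $n$. Then $H\one=0$ and $r^\pm=h(n-1)/2$. The matrix is circulant, and its nonzero eigenvalues are $h$ times Gauss sums, so $\norm{H}_2=h\sqrt n$. Suppose that all neurons receive the same bounded stimulus $u_0(t)$, and let $\xi$ be the bounded solution of $\dot\xi=-\cn\xi+u_0$ on $\R$. Then $\hat x=\xi\one$, with weights~\eqref{eq:memory}, is an entire solution with zero field, so Theorem~\ref{thm:signed} applies with $\kappa=0$. For $n=10007$ we obtain the following.

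\begin{center}
\begin{tabular}{lll}
\hline
Result & Stimuli & Condition on $\cn\cs/(h\ph^2)$\\
\hline
Test~\eqref{eq:old} of~\cite{CBR} & all bounded & $>30018$ suffices\\
Corollary~\ref{cor:all} & all bounded & $\ge5204$ suffices\\
Corollary~\ref{cor:nec}, under~\ref{A3} & all bounded & $\ge5003$ is necessary\\
Theorem~\ref{thm:signed} & bounded and common & $\ge201$ suffices\\
\hline
\end{tabular}
\end{center}

\section{Conclusion and Future Work}
We replaced the in-degree test for the Hopfield-Hebbian model by a spectral test, which is optimal over admissible activations and stimuli when all synapses are Hebbian, and by a signed test that needs only one trajectory. For randomly signed networks we found the threshold factors for metric contractivity. They are $d/2$ when the stimulus may depend on the signs, and $\sqrt{2d\log n}$ for the worst constant stimulus fixed in advance. In both cases the leading term is the largest field of a single neuron, and the operator norm of the coefficient matrix is of lower order.

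Several questions remain open. Our random model draws a sign for each synapse and does not obey Dale's principle. With one sign for each presynaptic neuron, $\norm{H}_2$ is of order $hd$, and a different argument is needed to reach a smaller order. We do not claim that the constant $4$ in Corollary~\ref{cor:aperiodic} is optimal. Finally, we have not treated delays, or the firing-rate and Oja variants of~\cite{CBR}.

\end{document}
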